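# Under Jensen's Diamond, Monotone Operators on Weak Asplund Spaces Need Not Be Generically Single-Valued

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we compare the two multivalued terms of a generalized variational inclusion, a monotone operator and a subdifferential. Assuming Jensen's principle $\diamondsuit$, we construct a nonseparable Banach space $X$ on which every continuous convex function is Gâteaux differentiable outside a meager set, while some everywhere defined maximal monotone operator is multivalued on a nonmeager subset of every ball. We also show that the product of this weak Asplund space with the Hilbert space $\ell_2(\omega_1)$ is not weak Asplund. Thus, if ZFC is consistent, it proves neither the generic single-valuedness of monotone operators on weak Asplund spaces nor the stability of these spaces under finite products.

**Keywords**—Variational inclusions, Monotone operators, Generic single-valuedness, Weak Asplund spaces.

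## 1. INTRODUCTION

In 2000, Ahmad and Ansari [1] studied a multivalued version of the variational inclusions of Hassouni and Moudafi [2], with the aim of admitting operators with arbitrary values. Their Lipschitz hypothesis, applied with two equal arguments, forces the operator to be single-valued. Their relaxed Lipschitz hypothesis is a monotonicity condition and does allow multiple values. Since the inclusions of [2] already contain a subdifferential, this leads to a basic question: can a monotone operator be multivalued on a substantially larger set than any subdifferential?

In the sense of Baire category, the classical results treat the two alike. Mazur [3] and Asplund [4] proved generic differentiability theorems for convex functions, and Zarantonello [5] and Kenderov [6] obtained the counterparts for monotone operators. These cover all separable spaces and all Hilbert spaces. Zajíček [7] and Veselý [8] refined the separable case. Kenderov [9] showed that if all continuous convex functions on a space are generically *Fréchet* differentiable, then all monotone operators on it are generically single-valued. For *Gâteaux* differentiability, that is, for weak Asplund spaces, the sufficient conditions of Stegall [10] and of Preiss, Phelps and Namioka [11] again apply to all monotone operators; see the monographs [12,13].

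Kalenda's compact spaces [14] were later used to distinguish several classes in this theory [15–17]. The closest earlier result is [16]. Under hypotheses equiconsistent with a measurable cardinal, it gives a weak Asplund space whose dual is not in Stegall's class. The failure there is witnessed by a map on an auxiliary Baire space, not by a monotone operator. To our knowledge, it has remained open, even under additional axioms, whether monotone operators on a weak Asplund space must be generically single-valued, and whether a product of two weak Asplund spaces must be weak Asplund.

In this paper, we answer both questions negatively under Jensen's principle $\diamondsuit$. We do not know whether an example exists in ZFC alone. By the results above, such an example can be neither separable nor a Hilbert space.

Several ingredients are borrowed. Splitting the points of a small uncountable set of reals is the idea of [14]. The method used to make the powers of our compact space hereditarily separable goes back to Kunen (see [18]); related splittings of the Cantor set are due to Koszmider [19] and to Džamonja and Juhász [20]. Our use of $\diamondsuit$ is in the spirit of the conditional examples of Namioka and Pol [21]. The main new ingredient is the operator of Lemma 4.3. On our space, each convex function is controlled by countably many measures, whereas a monotone operator can use the well-ordering of all the split points.

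## 2. PRELIMINARIES

Let $X$ be a real Banach space with dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. Given $A:X\to2^{X^*}$, a proper lower semicontinuous convex function $\varphi$, and $z\in X^*$, consider the following variational inclusion.

Find $x\in X$ and $w\in A(x)$ such that
$$\langle w-z,y-x\rangle\ge\varphi(x)-\varphi(y),\qquad\forall\,y\in X.\tag{2.1}$$

If $A$ is single-valued, this is a problem of the type considered in [2]. If $X$ is a Hilbert space, $z=0$ and $A=I-f\circ T$, it is the problem of [1] with $g=I$, and $A$ is monotone when $T$ is relaxed Lipschitz with respect to $f$.

**Definition 2.1.** *An operator $A:X\to2^{X^*}$ is monotone if $\langle w-w',x-x'\rangle\ge0$ whenever $w\in A(x)$ and $w'\in A(x')$. Its multiplicity set consists of those $x$ for which $A(x)$ has more than one element. If this set is meager, $A$ is generically single-valued.*

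**Definition 2.2.** *The space $X$ is weak Asplund if every continuous convex function $\varphi$ on an open convex set $\Omega\subset X$ is Gâteaux differentiable outside a meager set; equivalently, if $\partial\varphi$ is generically single-valued.*

For such a function, $\partial\varphi$ has nonempty values and is locally bounded. Moreover, for $v\in X$ and $c\in\mathbb R$, the set
$$\{x\in\Omega:\ \langle\mu,v\rangle>c\ \text{ for all }\mu\in\partial\varphi(x)\}\tag{2.2}$$
is open [12]. If an open set $U\subset\Omega$ contains a point $x$ with $\langle\mu,v\rangle>c$ for *some* $\mu\in\partial\varphi(x)$, then $U$ meets the set (2.2). Indeed, monotonicity places $x+tv$ in it for small $t>0$. We call this the *slice property*.

**Definition 2.3.** *A topological space is hereditarily separable (HS) if each of its subspaces is separable.*

This property is preserved by countable unions, continuous images, and products with second countable spaces. If all finite powers of $K$ are HS, then so is $K^\omega$.

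We write $\delta^{<\omega}$ for the set of finite sequences of ordinals less than $\delta$. We use $\diamondsuit$ in the following standard equivalent form.

*There are maps $\sigma_\delta:\delta^{<\omega}\to\delta$, $0<\delta<\omega_1$, such that every $\sigma:\omega_1^{<\omega}\to\omega_1$ agrees with $\sigma_\delta$ on $\delta^{<\omega}$ for a stationary set of $\delta$.*

This principle holds in the constructible universe and implies the continuum hypothesis (CH); see [22]. We assume it throughout.

## 3. TRANSFINITE CONSTRUCTION

In this section, we first choose a subset $\Lambda$ of the Cantor set $M=\{0,1\}^\omega$ that is small for every measure but cannot be avoided in a certain game. We then split its points to obtain a compact space $K$.

**Lemma 3.1.** *There are countable families $\mathcal F_\gamma$, $\gamma<\omega_1$, of nonempty perfect subsets of $M$ such that the sets $Q_\gamma=\bigcup\mathcal F_\gamma$ decrease and, with $\mathcal F=\bigcup_\gamma\mathcal F_\gamma$:*

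(i) *$M\in\mathcal F$, and $\mathcal F$ is closed under nonempty finite intersections;*

(ii) *if a clopen set $V$ meets $F\in\mathcal F$, then $F\cap V\cap Q_\gamma$ contains a member of $\mathcal F$ for every $\gamma$;*

(iii) *every finite positive Borel measure on $M$ vanishes on some $Q_\gamma$.*

**Proof.** Consider partial functions $p$ from $\omega$ to $\{0,1\}$ whose domains have infinite complement, identified with their graphs. Write $p\subset^*q$ if $p\setminus q$ is finite, and $p=^*q$ if also $q\subset^*p$. Put
$$[p]=\{t\in M:p\subset t\},\qquad Q(p)=\{t\in M:p\subset^*t\}=\bigcup_{q=^*p}[q].$$
For $q\subset^*p$, let $q\vee p$ equal $q$ on $\operatorname{dom}q$ and $p$ on the rest of $\operatorname{dom}p$. Then $q\subset q\vee p=^*p$.

By CH, list the finite positive Borel measures as $\nu_\gamma$, $\gamma<\omega_1$. We define a $\subset^*$-increasing sequence $(p_\gamma)$, starting with $p_0=\emptyset$.

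Given $p_\gamma$, choose an infinite set $N$ disjoint from $\operatorname{dom}p_\gamma$ such that $N\cup\operatorname{dom}p_\gamma$ has infinite complement. There are uncountably many $g\in\{0,1\}^N$, any two of which differ infinitely often. The corresponding sets $Q(p_\gamma\cup g)$ are disjoint, so one of them is $\nu_\gamma$-null. For that $g$, put $p_{\gamma+1}=p_\gamma\cup g$.

At a limit $\gamma$, take $\gamma_n\uparrow\gamma$ and $q_0=p_{\gamma_0}$. Given $q_n=^*p_{\gamma_n}$, choose $k_n\notin\operatorname{dom}q_n$ different from $k_0,\dots,k_{n-1}$. Obtain $q_{n+1}$ from $q_n\vee p_{\gamma_{n+1}}$ by deleting $k_0,\dots,k_n$ from its domain. Then $p_\gamma=\bigcup_nq_n$ is a $\subset^*$-upper bound whose domain omits all $k_n$.

Put $\mathcal F_\gamma=\{[q]:q=^*p_\gamma\}$. Then $Q_\gamma=Q(p_\gamma)$, and (iii) holds. Property (i) follows from $[p]\cap[q]=[p\cup q]$ for compatible $p,q$. For (ii), let $F\in\mathcal F_\alpha$ and choose $q=^*p_\alpha$ with $[q]\subset F\cap V$. Then $[q\vee p_\beta]$, where $\beta=\max(\alpha,\gamma)$, is as required. ∎

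**Remark 3.1.** By (iii), every countable set is disjoint from some $Q_\gamma$. In particular, each point belongs to only countably many members of $\mathcal F$.

Fix a list $\mathcal F=\{G_\alpha:\alpha<\omega_1\}$ in which every member occurs uncountably often. A *rule* is a map $\sigma:\omega_1^{<\omega}\to\omega_1$ such that $G_{\sigma(s)}\subset G_\alpha$ whenever $s$ ends with $\alpha$. A sequence $b\in\omega_1^\omega$ *follows* a map $\sigma$ if $G_{b(n)}\subset G_{\sigma(b|n)}$ for all $n$ and the sets $G_{b(n)}$ decrease to a single point, denoted by $t(b)$. Here $b|n=(b(0),\dots,b(n-1))$.

**Lemma 3.2.** *There is an uncountable set $\Lambda\subset M$ such that*

(i) *$\Lambda\setminus Q_\gamma$ is countable for every $\gamma$;*

(ii) *every rule is followed by some $b$ with $t(b)\in\Lambda$.*

**Proof.** Call $\delta$ good if some $b\in\delta^\omega$ follows $\sigma_\delta$ and satisfies $t(b)\in\bigcap_{\gamma<\delta}Q_\gamma$. Choose one such $b_\delta$ for each good $\delta$, and let $\Lambda$ consist of the points $t(b_\delta)$. Then (i) holds.

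Let $\sigma$ be a rule. By Lemma 3.1(ii), there is an index $r(\alpha,\gamma,n)$ of a subset of $G_\alpha\cap Q_\gamma$ of diameter at most $2^{-n}$. The infinite ordinals closed under $r$ form a closed unbounded subset of $\omega_1$. Hence $\sigma$ agrees with $\sigma_\delta$ for arbitrarily large $\delta$ in this set. For such a $\delta$, write $\delta=\{\gamma_n:n<\omega\}$ and put
$$b(n)=r(\sigma(b|n),\gamma_n,n).$$
This sequence shows that $\delta$ is good. The chosen $b_\delta$ then follows $\sigma$, which proves (ii). Since good ordinals are unbounded, $\Lambda$ meets every $Q_\gamma$, and it is uncountable by Remark 3.1. ∎

List $\Lambda=\{t_\alpha:\alpha<\omega_1\}$ without repetitions. Let $K$ be the set obtained from $M$ by replacing each $t_\alpha$ with two points $t_\alpha^+,t_\alpha^-$. Let $\pi:K\to M$ be the natural map, and write $\widehat S=\pi^{-1}(S)$. By CH, list all countable subsets of all the powers $K^n$, $n\ge1$, as $D_\xi$, $\xi<\omega_1$.

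**Construction 3.1.** We define sets $H_\alpha\subset K$ recursively. Let $\mathcal B_\alpha$ be the countable algebra generated by the $H_\beta$, $\beta<\alpha$, and the sets $\widehat V$ with $V$ clopen in $M$. A *$\mathcal B_\alpha$-box* is a finite product of members of $\mathcal B_\alpha$. Let $\mathcal S_\alpha$ be the countable family consisting of

- all coordinate projections of the sets $D_\xi\cap B$, where $\xi<\alpha$ and $B$ is a $\mathcal B_\alpha$-box;
- all $\widehat F$ with $t_\alpha\in F\in\mathcal F$.

Let $N_k$ be the clopen set of points of $M$ that first differ from $t_\alpha$ at the place $k$. We put $t_\alpha^+$ in $H_\alpha$ and leave $t_\alpha^-$ out. We take each $H_\alpha\cap\widehat N_k$ to be $\emptyset$, or $\widehat N_k$, or $H_\beta\cap\widehat N_k$ with $\beta<\alpha$, so that the following hold for every $S\in\mathcal S_\alpha$.

(H1) If $S$ meets infinitely many $\widehat N_k$, then infinitely many of these are contained in $H_\alpha$, and infinitely many are disjoint from $H_\alpha$.

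(H2) If, for infinitely many $k$, the set $S\cap\widehat N_k$ contains a point $t_\beta^+$ with $\beta<\alpha$, then for some such point $t_\beta^+\in H_\alpha$ and $t_\beta^-\notin H_\alpha$.

These are countably many requirements, each with an infinite set of eligible $k$. We assign to them pairwise disjoint infinite sets of eligible $k$ and satisfy each separately, using $H_\beta\cap\widehat N_k$ for (H2). For unassigned $k$, we take $\emptyset$.

Finally, give $K$ the topology with base $\mathcal B=\bigcup_\alpha\mathcal B_\alpha$.

Write $H_\alpha^+=H_\alpha$ and $H_\alpha^-=K\setminus H_\alpha$. A clopen set $V\subset M$ that omits $t_\alpha$ meets only finitely many $N_k$. Therefore
$$W\in\mathcal B_{\alpha+1},\quad t_\alpha\notin V\quad\Longrightarrow\quad W\cap\widehat V\in\mathcal B_\alpha.\tag{3.1}$$

**Lemma 3.3.**

(i) *Let $y\in W\in\mathcal B_\alpha$. If $y=t_\beta^\pm$ with $\beta<\alpha$, then $\widehat V\cap H_\beta^\pm\subset W$ for some clopen neighborhood $V$ of $\pi(y)$. Otherwise, $\widehat V\subset W$ for some such $V$. In particular, $W$ does not separate $t_\beta^+$ from $t_\beta^-$ when $\beta\ge\alpha$.*

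(ii) *$K$ is a first countable compact Hausdorff space, and $\mathcal B$ is its algebra of clopen sets.*

(iii) *If a clopen set $W\subset K$ meets $\widehat F$, where $F\in\mathcal F$, then $\widehat{F'}\subset W$ for some $F'\in\mathcal F$ with $F'\subset F$.*

**Proof.** We prove (i) by induction; only the step from $\alpha$ to $\alpha+1$ needs an argument. If $\pi(y)\ne t_\alpha$, use (3.1). If $y=t_\alpha^\pm$, write $W\cap H_\alpha^\pm=W'\cap H_\alpha^\pm$ with $W'\in\mathcal B_\alpha$, and apply the induction hypothesis to $W'$.

The algebra $\mathcal B$ separates points, and (i) gives first countability. Given an open cover of $K$, part (i) shows that every point of $M$ has a clopen neighborhood $V$ such that $\widehat V$ is covered by at most two of its members. Since $M$ is compact, (ii) follows.

For (iii), take $y\in W\cap\widehat F$. By Lemma 3.1(ii), it suffices to find a clopen $V$ that meets $F$ and satisfies $\widehat V\subset W$. If $\pi(y)\notin\Lambda$, use (i). If $y=t_\alpha^\pm$, the perfect set $F$ meets infinitely many of the sets $N_k$ used at stage $\alpha$. By (H1) and (i), one of them will do. ∎

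**Lemma 3.4.** *Every finite power of $K$ is HS.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $Z\subset K^n$. The tuples with two equal coordinates, or with a coordinate in a prescribed countable set, form a countable union of copies of $K^{n-1}$, and so form an HS space. We may thus assume that the tuples in $Z$ have distinct coordinates. After a finite partition, we may also assume that the set of pairs $(i,i')$ for which $(z_i,z_{i'})$ has the form $(t_\beta^+,t_\beta^-)$ is the same for all $z\in Z$.

Choose a countable $D=D_\xi\subset Z$ whose image in $M^n$ is dense in that of $Z$. Choose $\eta\ge\xi$ bounding the indices of all split points occurring in $D$. Let $L\subset M$ be the countable set consisting of the $t_\beta$, $\beta\le\eta$, and the images under $\pi$ of all coordinates of members of $D$. It suffices to prove that every $z\in Z$ with no coordinate in $\widehat L$ lies in $\overline D$.

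We show by induction on $\alpha$ that every $\mathcal B_\alpha$-box containing $z$ meets $D$. This is clear for $\alpha=0$ and at limits. Consider a $\mathcal B_{\alpha+1}$-box $B$ containing $z$. By (3.1), we may shrink it so that its $i$th side lies in $\mathcal B_\alpha$ whenever $\pi(z_i)\ne t_\alpha$. If this accounts for all sides, we are done.

Otherwise $\alpha>\eta$, and we may take the remaining one or two sides to be $\widehat V\cap H_\alpha^\pm$, with a common $V$. Replace them by $\widehat V$ to obtain a $\mathcal B_\alpha$-box $B_V$. Let $i$ be one of the replaced coordinates, chosen with $z_i=t_\alpha^+$ if there are two. Let $S\in\mathcal S_\alpha$ be the $i$th projection of $D\cap B_V$.

The induction hypothesis, applied to smaller neighborhoods $V$, gives $t_\alpha\in\overline{\pi(S)}$. Also $t_\alpha\notin\pi(S)$. Thus $S$ meets infinitely many $\widehat N_k$. If one side was replaced, (H1) shows that $D$ meets $B$. If two sides $i,i'$ were replaced, every $d\in D$ has $(d_i,d_{i'})=(t_\beta^+,t_\beta^-)$ for some $\beta<\alpha$, and (H2) gives the same conclusion. ∎

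## 4. MULTIPLICITY THEOREM

The space of Construction 3.1 gives our main result.

**Theorem 4.1.** *Assume $\diamondsuit$. There is a first countable compact Hausdorff space $K$ such that $X=C(K)$ has the following properties.*

(a) *$X$ is weak Asplund.*

(b) *There is a maximal monotone operator $A:X\to2^{X^*}$, with nonempty values and bounded on bounded sets, whose multiplicity set is nonmeager in every nonempty open subset of $X$.*

(c) *$X\times\ell_2(\omega_1)$ is not weak Asplund.*

Four lemmas precede the proof. We identify $X^*$ with the signed Radon measures on $K$. A *step function* is a continuous function with finite range. Such functions are dense in $X$.

**Lemma 4.1.** *Every continuous convex function $\varphi$ on an open convex set $\Omega\subset X$ is the pointwise supremum of countably many continuous affine functions.*

**Proof.** Let $P$ be the set of positive measures on $K$ without point masses, with the weak\* topology. Suppose that $\mu\in P$, $\mu'\ge0$, and $\pi_*\mu'=\pi_*\mu$. Then $\mu'\in P$. By Lemma 3.3(i), a clopen set $W$ differs from $\pi^{-1}(\pi W)$ by a countable set. Hence $\mu'(W)=\mu(W)$, and so $\mu'=\mu$.

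Consequently, if a net in $P$ satisfies $\pi_*\mu_i\to\pi_*\mu$, then it is eventually bounded and $\mu$ is its only cluster point. Thus $\pi_*$ embeds $P$ in the space of finite positive measures on $M$, and $P$ is second countable.

The map
$$P\times P\times\ell_1\times K^\omega\to(X^*,w^*),\qquad(\mu_1,\mu_2,c,y)\mapsto\mu_1-\mu_2+\sum_ic_i\delta_{y_i},$$
where $\delta_y$ is the unit mass at $y$, is continuous and onto. By Lemma 3.4, it follows that $(X^*,w^*)\times\mathbb R$ is HS. Take a countable dense subset of
$$\{(\mu,a):\ \langle\mu,\cdot\rangle+a\le\varphi\text{ on }\Omega\}.$$
Since $\varphi$ has a subgradient at each point, the corresponding affine functions have supremum $\varphi$. ∎

For $u\in X$ and $\alpha<\omega_1$, define
$$d_\alpha(u)=\tfrac12\big(u(t_\alpha^+)-u(t_\alpha^-)\big),\qquad m_\alpha(u)=\sup_{\beta\ge\alpha}|d_\beta(u)|,\qquad j_\alpha(u)=m_\alpha(u)-m_{\alpha+1}(u).$$
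The $m_\alpha$ are decreasing seminorms, bounded by the norm. For each $u$, we have $m_\alpha(u)=0$ for all large $\alpha$. This follows from Lemma 3.3(i) for step functions, and then by approximation.

**Lemma 4.2.** *For every limit ordinal $\lambda<\omega_1$, we have $m_\lambda(u)=\inf_{\alpha<\lambda}m_\alpha(u)$. Moreover, $m_\alpha(u)=\sum_{\beta\ge\alpha}j_\beta(u)$, and $j=(j_\alpha)$ is a continuous map from $X$ into $\ell_1(\omega_1)$, hence into $\ell_2(\omega_1)$.*

**Proof.** Suppose that $\inf_{\alpha<\lambda}m_\alpha(u)>c>m_\lambda(u)$. There are $\beta_n\uparrow\lambda$ with $|d_{\beta_n}(u)|>c$. Let $(y,y')$ be a cluster point of $(t_{\beta_n}^+,t_{\beta_n}^-)$ in $K^2$. Then $\pi(y)=\pi(y')$ and $|u(y)-u(y')|\ge2c$. Hence $\{y,y'\}=\{t_\beta^+,t_\beta^-\}$ for some $\beta$ with $|d_\beta(u)|\ge c$.

The clopen set $H_\beta$ separates $y$ from $y'$, so it separates infinitely many of the pairs $t_{\beta_n}^\pm$. By Lemma 3.3(i), $\beta\ge\beta_n$ for these $n$. Thus $\beta\ge\lambda$, contrary to $c>m_\lambda(u)$.

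The sum formula now follows by transfinite telescoping. If $u_n\to u$, then the nonnegative families $j(u_n)$ converge coordinatewise to $j(u)$, and their sums $m_0(u_n)$ converge to $m_0(u)$. This implies convergence in $\ell_1(\omega_1)$. ∎

Let $\chi_\alpha$ be the characteristic function of the closed set $\widehat G_\alpha$. For $(u,w)\in X\times\ell_2(\omega_1)$, define a function on $K$ by
$$\Phi(u,w)=u+\tfrac12\sum_\alpha w_\alpha^2\chi_\alpha.\tag{4.1}$$
It is bounded and upper semicontinuous, so it attains its maximum. It depends continuously on $(u,w)$ in the supremum norm. For each $u$ and $\alpha$, fix $e^*_\alpha(u)\in\partial m_\alpha(u)$, and note that $\|e^*_\alpha(u)\|\le1$.

**Lemma 4.3.** *Let $T(u)$ consist of the measures*
$$\delta_y+\sum_\alpha j_\alpha(u)\Big[\big(1+\chi_\alpha(y)\big)e^*_\alpha(u)+\big(1-\chi_\alpha(y)\big)e^*_{\alpha+1}(u)\Big],\tag{4.2}$$
*where $y$ runs over the maximum points of $\Phi(u,j(u))$. Then $T$ is monotone, and $\|\mu\|\le1+2\|u\|$ for $\mu\in T(u)$.*

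**Proof.** The bound follows from $\sum_\alpha j_\alpha(u)\le\|u\|$. Let $\mu\in T(u)$ and $\mu'\in T(u')$ correspond to $y$ and $y'$. Put
$$a_\alpha=j_\alpha(u),\quad a'_\alpha=j_\alpha(u'),\quad c_\alpha=\chi_\alpha(y),\quad c'_\alpha=\chi_\alpha(y'),\quad r_\alpha=m_\alpha(u)-m_\alpha(u').$$
Then $r_\alpha-r_{\alpha+1}=a_\alpha-a'_\alpha$. Adding the two inequalities that express the maximality of $y$ and $y'$, we get
$$\langle\delta_y-\delta_{y'},u-u'\rangle\ge-\tfrac12\sum_\alpha(a_\alpha^2-a_\alpha'^2)(c_\alpha-c'_\alpha).\tag{4.3}$$

For $s,s'\ge0$, the subgradient inequalities give
$$\langle s\,e^*_\alpha(u)-s'e^*_\alpha(u'),u-u'\rangle\ge(s-s')r_\alpha.$$
All coefficients in (4.2) are nonnegative. Hence the contribution of the two series to $\langle\mu-\mu',u-u'\rangle$ is at least
$$\sum_\alpha(a_\alpha-a'_\alpha)(r_\alpha+r_{\alpha+1})+\sum_\alpha(a_\alpha c_\alpha-a'_\alpha c'_\alpha)(a_\alpha-a'_\alpha).\tag{4.4}$$

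The first sum converges absolutely and equals $\sum_\alpha(r_\alpha^2-r_{\alpha+1}^2)$. The family $(r_\alpha)$ is eventually zero and, by Lemma 4.2, is continuous at limit ordinals. This sum is therefore $r_0^2$. By combining (4.3) and (4.4), we obtain
$$\langle\mu-\mu',u-u'\rangle\ge r_0^2+\tfrac12\sum_\alpha(a_\alpha-a'_\alpha)^2(c_\alpha+c'_\alpha)\ge0.\qquad∎$$

The next lemma is a Banach–Mazur game argument.

**Lemma 4.4.** *Let $E$ be a Banach space. Let $\Psi_x$, $x\in E$, be bounded upper semicontinuous functions on $K$ that depend continuously on $x$ in the supremum norm. Suppose that for every nonempty open $U\subset E$ there are $x\in U$ and $F\in\mathcal F$ such that*

(i) *$\Psi_x(t_\alpha^+)=\Psi_x(t_\alpha^-)$ whenever $t_\alpha\in F$;*

(ii) *for every $F'\in\mathcal F$ with $F'\subset F$, some $x'\in U$ satisfies*
$$\max_K\Psi_{x'}>\sup_{K\setminus\widehat{F'}}\Psi_{x'}.$$

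*Then the set of $x$ for which $\Psi_x$ attains its maximum at both points of some pair $t_\alpha^\pm$ is nonmeager in every nonempty open set.*

**Proof.** Let $U_\emptyset$ be nonempty and open, and let $O_n$, $n<\omega$, be dense open sets. We find a point of the required kind in $U_\emptyset\cap\bigcap_nO_n$.

We define *legal* sequences $s\in\omega_1^{<\omega}$ and open sets $U_s$ recursively, starting with the empty sequence. Suppose that $s$ is legal and has length $n$. Choose $x_s\in U_s$ and $F=G_{\sigma(s)}$ as in the hypothesis. Declare $s^\frown\alpha$ legal if $G_\alpha\subset G_{\sigma(s)}$. For such an $\alpha$, condition (ii) and continuity give an open ball $U_{s^\frown\alpha}$ of radius at most $2^{-n}$, with closure in $U_s\cap O_n$, such that
$$\text{all maximum points of }\Psi_x\text{ lie in }\widehat G_\alpha,\qquad\forall\,x\in U_{s^\frown\alpha}.\tag{4.5}$$

We then have $G_{\sigma(s^\frown\alpha)}\subset G_\alpha$. Otherwise, by Lemma 3.1(ii), the set $G_{\sigma(s^\frown\alpha)}\setminus G_\alpha$ would contain some $F'\in\mathcal F$, and (ii) would contradict (4.5). For sequences $s$ that are not legal, let $\sigma(s)$ be the last term of $s$. This makes $\sigma$ a rule.

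By Lemma 3.2, some $b$ follows $\sigma$ and has $t(b)=t_\alpha\in\Lambda$. All $b|n$ are legal, and the sets $U_{b|n}$ shrink to a point $x\in U_\emptyset\cap\bigcap_nO_n$. By (4.5), the maximum points of $\Psi_x$ lie in $\{t_\alpha^+,t_\alpha^-\}$. Since $t_\alpha\in G_{\sigma(b|n)}$ for all $n$ and $x_{b|n}\to x$, condition (i) gives $\Psi_x(t_\alpha^+)=\Psi_x(t_\alpha^-)$. Hence both are maximum points. ∎

**Proof of Theorem 4.1.**

(a) Let $\varphi$ be continuous and convex on an open convex set $\Omega\subset X$. By Lemma 4.1, $\varphi=\sup_n\ell_n$, where $\ell_n$ is affine with linear part $\mu_n\in X^*$. Apply Lemma 3.1(iii) to
$$\sum_n\frac{2^{-n}}{1+\|\mu_n\|}\,\pi_*|\mu_n|.$$
We obtain $\gamma$ such that $|\mu_n|(\widehat Q_\gamma)=0$ for all $n$.

Fix $F\in\mathcal F_\gamma$ and $\varepsilon>0$. We claim that every nonempty open $U\subset\Omega$ contains a nonempty open set on which all subgradients $\mu$ satisfy
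$$|\mu|(\widehat F)<3\varepsilon.\tag{4.6}$$

Shrink $U$ so that $R=\sup\{\|\mu\|:\mu\in\partial\varphi(U)\}$ is finite. By the slice property, there are $v\in X$ with $\|v\|\le1$ and a nonempty open $U'\subset U$ such that $\langle\mu,v\rangle>R-\varepsilon$ for all $\mu\in\partial\varphi(U')$. Take a closed ball in $U'$, with center $x$ and radius $r>0$. Choose $n$ with $\ell_n(x)>\varphi(x)-\varepsilon r$, and then a clopen set $W\supset\widehat F$ with $|\mu_n|(W)<\varepsilon$.

Put $h=v1_W$ and $x'=x-rh\in U'$. For $\mu\in\partial\varphi(x')$, we have
$$r\langle\mu,h\rangle\le\varphi(x)-\varphi(x')<\varepsilon r+\ell_n(x)-\ell_n(x')<2\varepsilon r.$$
Since the sets (2.2) are open, $\langle\mu,h\rangle<2\varepsilon$ holds for all subgradients on a neighborhood of $x'$ in $U'$. For these subgradients,
$$|\mu|(W)=\|\mu\|-|\mu|(K\setminus W)\le R-\langle\mu,v-h\rangle<3\varepsilon.$$
This proves (4.6). As $\mathcal F_\gamma$ is countable, for all $x$ outside a meager set we have
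$$|\mu|(\widehat Q_\gamma)=0,\qquad\forall\,\mu\in\partial\varphi(x).\tag{4.7}$$

By Lemma 3.2(i), there is $\beta$ such that $t_\alpha\in Q_\gamma$ for all $\alpha\ge\beta$. For fixed $v\in X$ and $\varepsilon>0$, local boundedness and the slice property show that the set $\langle\partial\varphi(x),v\rangle$ has diameter at most $\varepsilon$ for all $x$ in a dense open subset of $\Omega$. Since $\mathcal B_\beta$ is countable, outside a further meager set all subgradients at $x$ agree on $\mathcal B_\beta$.

Let $x$ avoid both meager sets, and let $\nu$ be the difference of two subgradients at $x$. We show by induction that $\nu$ vanishes on $\mathcal B_\alpha$ for all $\alpha\ge\beta$. Limit stages are immediate. Suppose it vanishes on $\mathcal B_\alpha$, and let $W\in\mathcal B_{\alpha+1}$. By (3.1), $\nu(W)=\nu(W\cap\widehat V)$ for every clopen neighborhood $V$ of $t_\alpha$. Letting $V$ shrink to $t_\alpha$ and using (4.7), we get
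$$\nu(W)=\nu(W\cap\{t_\alpha^+,t_\alpha^-\})=0.$$
Thus $\nu$ vanishes on all clopen sets, and $\nu=0$. This proves (a).

For (b) and (c), we use the following observation.

(∗) *If $u$ is a step function and $w$ has finite support, there is $F\in\mathcal F$ such that $u$ is constant on $\widehat F$ and every point of $\widehat F$ is a maximum point of $\Phi(u,w)$.*

Indeed, take a maximum point $y$. Let $F_0\in\mathcal F$ be the intersection of $M$ and those $G_\alpha$ for which $w_\alpha\ne0$ and $\pi(y)\in G_\alpha$. Apply Lemma 3.3(iii) to $F_0$ and the clopen set $\{u=u(y)\}$. On the resulting set $\widehat F$, the function $\Phi(u,w)$ is at least its value at $y$.

Below, $e_\alpha$ denotes the $\alpha$th unit vector of $\ell_2(\omega_1)$.

(b) We verify the hypotheses of Lemma 4.4 for $E=X$ and $\Psi_u=\Phi(u,j(u))$. Given $U$, choose a step function $u\in U$ and $\rho>0$ such that the closed ball of radius $2\rho$ about $u$ lies in $U$. The numbers $m_\alpha(u)$ take finitely many values, so $j(u)$ has finite support.

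If $j(u)=0$, put $w=0$. Otherwise, let $\beta$ be the largest index in the support, decrease $\rho$ so that $\rho<j_\beta(u)=m_\beta(u)$, and put $w=j(u)-\rho e_\beta$. Take $F$ from (∗) for this pair $(u,w)$. Condition (i) holds at $u$, because $u$ is constant on $\widehat F$ and each $\chi_\alpha$ is constant on the fibers of $\pi$.

Let $F'\in\mathcal F$ with $F'\subset F$. Choose $\alpha$ with $G_\alpha=F'$, so large that the level sets of $u$ belong to $\mathcal B_\alpha$. Then $m_\alpha(u)=0$, so $\alpha$ lies above the support of $j(u)$. By Lemma 3.3(i), there is a clopen neighborhood $V$ of $t_\alpha$ such that $u$ is constant on $\widehat V$. Since $F'$ is perfect, we may also require $F'\not\subset V$. Put
$$u'=u-2\rho\,1_{H_\alpha\cap\widehat V}\in U.$$

If $t_\eta\notin V$, then $d_\eta(u')=d_\eta(u)$. If $t_\eta\in V$, then $d_\eta(u)=0$ and $|d_\eta(u')|\le\rho$. Also $|d_\alpha(u')|=\rho$, and $d_\eta(u')=0$ for $\eta>\alpha$. Therefore
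$$m_\eta(u')=\begin{cases}\max\{m_\eta(u),\rho\},&\eta\le\alpha,\\0,&\eta>\alpha.\end{cases}$$
It follows that $j(u')=w+\rho e_\alpha$, and hence
$$\Psi_{u'}=\Phi(u,w)+\tfrac12\rho^2\chi_\alpha-2\rho\,1_{H_\alpha\cap\widehat V}.$$
This function equals $\max\Phi(u,w)+\rho^2/2$ on the nonempty set $\pi^{-1}(F'\setminus V)$, and it is at most $\max\Phi(u,w)$ off $\widehat{F'}$. Thus (ii) holds.

By Lemma 4.4, the set of $u$ for which $\Psi_u$ has a pair $t_\alpha^\pm$ of maximum points is nonmeager in every nonempty open set. At such a $u$, the two corresponding measures (4.2) differ by $\delta_{t_\alpha^+}-\delta_{t_\alpha^-}\ne0$.

Let $A$ be any maximal monotone extension of $T$. Its multiplicity set contains that of $T$. If $\mu\in A(u)$ and $\|h\|=1$, monotonicity against an element of $T(u+h)$ gives $\langle\mu,h\rangle\le3+2\|u\|$. Hence $A$ is bounded on bounded sets, and (b) is proved.

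(c) Take $E=X\times\ell_2(\omega_1)$ and $\Psi_{(u,w)}=\Phi(u,w)$. Every nonempty open set contains a pair $(u,w)$ as in (∗), and the resulting $F$ satisfies (i) of Lemma 4.4. For (ii), choose $\alpha$ outside the support of $w$ with $G_\alpha=F'$, and use $(u,w+\rho e_\alpha)$ with small $\rho>0$.

The function
$$\psi(u,w)=\max_K\Phi(u,w)$$
is continuous and convex on $E$. Each maximum point $y$ yields the subgradient $\big(\delta_y,(w_\alpha\chi_\alpha(y))_\alpha\big)$. By Lemma 4.4, $\partial\psi$ is multivalued on a nonmeager set. Hence $E$ is not weak Asplund. ∎

We now return to the variational inclusion (2.1).

**Corollary 4.1.** *Assume $\diamondsuit$, and let $X$ and $A$ be as in Theorem 4.1. Let $U\subset X$ be an open ball, let $\varphi_1,\varphi_2,\dots$ be proper lower semicontinuous convex functions on $X$, and let $f:U\times(X^*)^{\mathbb N}\to X^*$ be any single-valued map. Then the identity*
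$$A(x)=\{f(x,w_1,w_2,\dots):\ w_n\in\partial\varphi_n(x)\text{ for all }n\}$$
*fails at some $x\in U$.*

**Proof.** If it held on $U$, each $\varphi_n$ would be finite, and hence continuous, on $U$. By Theorem 4.1(a), all the $\partial\varphi_n$ would be single-valued on a residual subset of $U$. So would $A$, contrary to Theorem 4.1(b). ∎

In particular, $A$ is not of the form $S+\partial\varphi$ on any ball, whatever the single-valued map $S$. No inclusion of type (2.1) with a single-valued operator has the same solutions as $z\in A(x)$ for all $z$.
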